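# Which affine models identify a Markov chain observed at random times?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain with transition matrix $P$ is observed after iid time gaps of unknown distribution, and $P$ is known to satisfy some affine constraints. Existing estimators and tests assume that these constraints identify $P$. We determine when they do, for every indecomposable model whose matrices are generically diagonalizable. Apart from two elementary ambiguities, the model is identifiable if and only if its dimension is at most an explicit integer, read from the Lie algebra that it generates. Without symmetry, any $N-1$ constraints suffice for a chain on $N$ states, and only further constraints can be tested. The result rests on a rigidity theorem for linear spaces of matrices. If the generic element of a generating subspace of a simple Lie algebra is semisimple and commutes with an independent element of the subspace, then the subspace is a transversal section of an eigenspace of an automorphism of finite order.

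## 1. Introduction

Data from a Markov chain often come without a record of how many transitions separate two observations. If these numbers are iid with distribution $\mu$, the observations form a Markov chain whose transition matrix $Q$ is a power series in the original matrix $P$. When $\mu$ is unknown, one must recover $P$ from its eigenspaces and from prior information. The case of recorded gaps is a different problem, studied in [1].

Barsotti, De Castro, Espinasse and Rochet [2] estimate $P$ when some of its entries are known to vanish. Barsotti, Philippe and Rochet [3] allow arbitrary affine constraints, such as symmetry, a known invariant distribution, or known or equal entries, and they build tests on $P$ and $\mu$. Both papers assume that $P$ is the only admissible matrix commuting with $Q$. This leaves two questions. Which affine models have this property? And how many of the constraints can be checked against the data?

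For zero patterns, [2] gives necessary conditions and suggests sufficient ones on numerical grounds. Separate necessary and sufficient conditions for symmetric matrices with zero diagonal appear in [4]. The same problem arises in network inference [12, 13], where [13] obtains uniqueness from a rank condition on the particular eigenvectors at hand. We know of no earlier characterization for general affine models.

A model cannot be identifiable if it has more parameters than its eigenspaces can carry. The difficulty is that the commutation equations are highly redundant, and a model with very few parameters can still fail. We show that, for indecomposable models, such a failure always comes from a Lie algebra with a cyclic grading, or from one of two elementary ambiguities. Once these are taken into account, counting parameters gives the exact answer.

The graded spaces that appear are those studied by Vinberg [15], who showed that they contain large commuting subspaces. Theorem 3.1 is a converse. It is analogous to rank rigidity in geometry, notably Thorbergsson's theorem [14], although no result of that theory is used.

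Section 2 describes the model. Section 3 states the main results and Section 4 draws their consequences for testing. Section 5 treats examples. Proofs are gathered in the Appendix.

## 2. The problem

Let $X$ be an irreducible Markov chain on $N\ge3$ states, with transition matrix $P$ and invariant distribution $\pi$. It is observed at times whose increments are iid with law $\mu$ and independent of $X$. The observed chain has transition matrix
$$Q=G_\mu(P)=\sum_{\ell\ge0}\mu(\ell)P^\ell .$$
Write $[A,B]=AB-BA$, and let $\operatorname{Com}(A)$ be the commutant of $A$. We assume throughout that $G_\mu$ is injective on the spectrum of $P$, so that $\operatorname{Com}(Q)=\operatorname{Com}(P)$ when $P$ is diagonalizable. This holds for every $P$ if, for instance, $\mu$ is geometric or Poisson with mean one.

A *model* is a real affine space $\mathcal M$ of matrices $M$ with $M\mathbf 1=\mathbf 1$. We require that the stochastic matrices of $\mathcal M$ have nonempty interior in $\mathcal M$ and include an irreducible one. "Almost every $P$" refers to Lebesgue measure on these stochastic matrices. In a complex vector space, "generic" means outside a proper algebraic subset.

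Put $\Pi=\mathbf 1\pi^\top$. The integers
$$\delta=\dim\big(\mathcal M\cap\operatorname{Com}(P)\big),\qquad
\varepsilon=\dim\big(\mathcal M\cap\{\alpha P+\beta I+\gamma\Pi:\alpha+\beta+\gamma=1\}\big)$$
take the same values for almost every $P$. The model is *identifiable*, in the sense of [2, 3], if $\delta=0$. The integer $\varepsilon\in\{0,1,2\}$ counts two elementary ambiguities: slowing the chain down, and restarting it from equilibrium. It is easy to compute. For example, $\varepsilon=0$ as soon as one diagonal entry and one off-diagonal entry are known to vanish.

Define the complex vector space
$$V_{\mathcal M}=\operatorname{span}\{M-I:M\in\mathcal M\}.$$
Each $L\in V_{\mathcal M}$ induces a linear map of $\mathbb C^N/\mathbb C\mathbf 1$, whose traceless part we denote by $L^\circ$. These traceless parts form a space $V^\circ_{\mathcal M}$, which generates a Lie algebra $\mathfrak s\subseteq\mathfrak{sl}_{N-1}$. We make two assumptions.

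- **B1.** Almost every matrix of $\mathcal M$ is diagonalizable.
- **B2.** The model is *indecomposable*: $\mathfrak s$ is simple and acts irreducibly on $\mathbb C^N/\mathbb C\mathbf 1$.

Assumption B1 holds if a single matrix of $\mathcal M$ has distinct eigenvalues, or if the model is reversible.

Assumption B2 can fail in only two ways. Either the induced maps share an invariant subspace, as for a lumpable model, or they are all Kronecker sums $L_1\otimes I+I\otimes L_2$ in a common basis. Indeed, an irreducible subalgebra of $\mathfrak{sl}_{N-1}$ is semisimple, and an irreducible representation of a direct sum is a tensor product.

## 3. Identifiability of affine models

Let $V$ be a subspace that generates a complex simple Lie algebra $\mathfrak s$. The *period* of $V$ is the largest integer $d$ for which some automorphism $\theta$ of $\mathfrak s$ acts on $V$ as multiplication by $\zeta=e^{2i\pi/d}$. It exists by Lemma 7.1. Set
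$$W_k=\{X\in\mathfrak s:\theta X=\zeta^kX\}.$$
We call $W_1\supseteq V$ the *envelope* of $V$. For instance, traceless symmetric matrices have period $2$, with $\theta X=-X^\top$. Finally, let
$$o=\dim[A,\mathfrak s]\qquad\text{for generic }A\in V.$$
If $\mathfrak s=\mathfrak{sl}_n$ and $A$ is diagonalizable with multiplicities $m_a$, then $o=n^2-\sum_a m_a^2$.

**Theorem 3.1.** *Let $V$ generate a complex simple Lie algebra $\mathfrak s$, and suppose that the generic element of $V$ is semisimple. Then, for generic $A\in V$,*
$$\dim\{B\in V:[A,B]=0\}=\max\Big\{1,\ \dim V-\frac od\Big\}.$$
*If this dimension exceeds one, then $W_1=V+\{B\in W_1:[A,B]=0\}$.*

The proof is in the Appendix.

Thus either $A$ commutes only with its multiples, or $V$ contains every direction in which the eigenspaces of $A$ can move inside the envelope. The possible envelopes are known, since automorphisms of finite order of simple Lie algebras are classified [9, Chapter 8].

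Under B1 and B2, let $o$ and $d$ be the integers attached to $V^\circ_{\mathcal M}$. Put $\chi=0$ if the matrices of $\mathcal M$ share an invariant distribution, and $\chi=1$ otherwise. Define
$$h=\frac od+\chi\,(N-1).$$

**Theorem 3.2.** *Under B1 and B2,*
$$\delta=\max\{\varepsilon,\ \dim\mathcal M-h\}.$$
*In particular, $\mathcal M$ is identifiable if and only if $\varepsilon=0$ and $\dim\mathcal M\le h$.*

The proof is in the Appendix.

In most statistical models, $h$ takes one of four values. Call $\mathcal M$ *self-adjoint* if there is an invertible $g$ such that $gX^\top=Xg$ for all $X\in V^\circ_{\mathcal M}$. Reversibility with respect to a given distribution is the main example.

**Proposition 3.3.** *Suppose that $\mathcal M$ contains a matrix with distinct eigenvalues, that $V^\circ_{\mathcal M}$ acts irreducibly, and that some element of $V_{\mathcal M}$ induces a map of rank one. Suppose also that neither $\operatorname{tr}X^2$ nor $\operatorname{tr}X^3$ vanishes identically on $V^\circ_{\mathcal M}$; this is automatic if $N\ge4$ and the map of rank one has nonzero trace. Then B1 and B2 hold, and $h$ is given by the following table.*

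| | $\chi=1$ | $\chi=0$ |
|---|---|---|
| not self-adjoint | $(N-1)^2$ | $(N-1)(N-2)$ |
| self-adjoint | $N(N-1)/2$ | $(N-1)(N-2)/2$ |

The proof is in the Appendix.

The maximal model $\{M:M\mathbf 1=\mathbf 1\}$ has dimension $N(N-1)$. In the first cell of the table, any $N-1$ independent constraints with $\varepsilon=0$ therefore identify almost every $P$, and fewer never do.

We have no exact formula when B2 fails, but Theorem 3.1 still applies to each simple piece. Assume B1, and let $\varphi$ be a homomorphism from the Lie algebra generated by $V_{\mathcal M}$ onto a simple one. Suppose that $\dim\varphi(V_{\mathcal M})\le 1+o/d$, where $o$ and $d$ now refer to $\varphi(V_{\mathcal M})$. Then, for almost every $P$, each $M\in\mathcal M\cap\operatorname{Com}(P)$ has $\varphi(M-I)$ proportional to $\varphi(P-I)$.

## 4. Consequences for hypothesis tests

Commutation is only a necessary condition for two chains to produce the same observations. For laws such as the Poisson, it is also locally sufficient, so $\delta$ measures a real statistical ambiguity.

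**Proposition 4.1.** *Assume B1. The following hold for almost every $P$.*

1. *If $\delta=0$ and $Q=G_{\mu'}(P')$ for a stochastic $P'\in\mathcal M$ and a distribution $\mu'$, then $P'=P$.*
2. *If $\mu(0),\dots,\mu(N-1)>0$, then every $P'\in\mathcal M\cap\operatorname{Com}(P)$ close to $P$ satisfies $Q=G_{\mu'}(P')$ for some distribution $\mu'$.*

Consider now a hypothesis $\mathcal H_0:P\in\mathcal M_0$, defined by $k$ independent constraints in the maximal model. Let $E$ and $E_0$ be the images under $M\mapsto[Q,M]$ of the direction spaces of the maximal model and of $\mathcal M_0$. The test of [3] requires $\mathcal M_0$ to be identifiable (their A1) and $\dim E$ to be maximal (their A2). Its limit law is that of the squared norm of a Gaussian vector in $F=E\cap E_0^\perp$.

**Corollary 4.2.** *Suppose that $\mathcal M_0$ satisfies the assumptions of Proposition 3.3, with $h=(N-1)^2$ and $\varepsilon=0$. The following hold for almost every $P\in\mathcal M_0$.*

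1. *If $k\ge N-1$, then A1 and A2 hold and $\dim F=k-N+1$.*
2. *If $k\le N-1$ and $\mu(0),\dots,\mu(N-1)>0$, then every stochastic matrix close to $Q$ equals $G_{\mu'}(P')$ for some stochastic $P'\in\mathcal M_0$ and some distribution $\mu'$. No test of $\mathcal H_0$ has power above its level against such alternatives.*

Both proofs are in the Appendix.

Ignorance of $\mu$ thus costs exactly $N-1$ constraints, whatever their form. Theorem 3.2 also decides the identifiability assumption behind the goodness-of-fit test on $\mu$ in [3].

## 5. Examples

**Example 1. Known, equal or otherwise tied entries.** Let $N\ge4$. Impose arbitrary affine constraints that do not involve a set of *free* positions. Suppose that each row has more than $N/2$ free positions, that one diagonal position is free, and that the free positions form a strongly connected graph. Suppose also that some matrix of the model has distinct eigenvalues.

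Then $V_{\mathcal M}$ contains $e_i(e_j-e_l)^\top$ whenever $(i,j)$ and $(i,l)$ are free. The free sets of the rows intersect pairwise and cover all states, so a nonconstant vector is nonconstant on one of them. An invariant subspace containing such a vector therefore contains some $e_i$, and then all of them by connectivity. Hence the action is irreducible.

One of these matrices has nonzero trace, and they force $\chi=1$. The model is not self-adjoint, because two self-adjoint maps of rank one with the same image are proportional. So $h=(N-1)^2$: the model is identifiable if and only if $\varepsilon=0$ and there are at least $N-1$ independent constraints.

**Example 2. Symmetric and reversible chains.** Fix a positive distribution $\pi$ and a connected graph on $N\ge4$ vertices. Let $\mathcal M$ consist of the $\pi$-reversible matrices supported on the edges and the diagonal.

The space $V_{\mathcal M}$ is spanned by the orthogonal projections of $L^2(\pi)$ onto the vectors $b_{ij}=e_i/\pi_i-e_j/\pi_j$, one for each edge. These vectors span $\mathbf 1^\perp$, and adjacent edges give non-orthogonal vectors, so the action is irreducible. By formula (1) of the Appendix, a multiple eigenspace of a generic element would be orthogonal to every $b_{ij}$. The generic spectrum is therefore simple.

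Thus $h=(N-1)(N-2)/2$, and $\varepsilon=1$ unless the graph is complete. Almost every $P$ is determined up to $P\mapsto\alpha P+(1-\alpha)I$ if and only if at least $N-2$ edges are missing. For uniform $\pi$, this says exactly when a generic weighted Laplacian on a given graph is determined, up to scale, by its eigenvectors.

**Example 3. Zero patterns.** Let $S$ be a strongly connected set of allowed transitions that omits a loop. Let $V_S$ be the space of complex matrices supported on $S$, and assume B1. Every matrix that is positive on $S$ and zero elsewhere is diagonally similar to a multiple of a stochastic matrix. Hence $\delta+1$ is the generic dimension of $V_S\cap\operatorname{Com}(A)$.

The traceless parts of $V_S$ generate $\mathfrak{sl}_N$, and their period is that of the graph. To see this, suppose that $X\mapsto-g^{-1}X^\top g$ rescales a matrix unit $E_{xy}$ with $x\ne y$. Then row $x$ and column $x$ of $g$ are supported on $y$. This cannot hold for all arcs when $N\ge3$, so $\theta$ is inner. Multiplying the units along a cycle of length $\ell\ge2$ and taking traces gives $\zeta^\ell=1$. It also shows that $\theta$ fixes each $E_{xx}$, so a loop forces $\zeta=1$. Conversely, a diagonal conjugation realizes the period of the graph.

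By Theorem 3.1, the model is identifiable if and only if $|S|\le1+o/d$. For an aperiodic pattern with generically distinct eigenvalues, this reads $|S|\le N(N-1)+1$. It confirms in that case the criterion suggested in [2].

**Example 4. B1 cannot be dropped.** Take states $0,\dots,4$, with the transitions $0\to\{0,1,2\}$, $\{1,2\}\to\{3,4\}$ and $\{3,4\}\to0$. There is a nonzero $Z$, supported on $\{1,2\}\times\{3,4\}$, with $Z\mathbf 1=0$ and $PZ=0$. Then also $ZP=0$, so $\delta\ge1$. This pattern is aperiodic, omits a loop and has only nine transitions. The criterion suggested in [2] is thus false without an assumption on the spectrum.

**Example 5. Other Lie algebras occur.** Let $N=57$ and let $\pi$ be uniform. Let the split real Lie algebra of type $E_7$ act on $\mathbf 1^\perp$ through its $56$-dimensional representation. Take $\mathcal M=\Pi+H$, where $H$ is an affine hyperplane of this algebra passing close to, but not through, the origin. Then $\dim\mathcal M=132$, $\varepsilon=0$ and $h=126$, so $\delta=6$. A doubly stochastic model without such structure could have $3080$ parameters and remain identifiable.

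## 6. Conclusion

For an indecomposable and generically diagonalizable affine model, identifiability under random sampling is decided by comparing its dimension with one integer. In the absence of symmetry, $N-1$ constraints are spent on identification and only the remaining ones can be tested. The results concern almost every matrix of a model, and they do not quantify the conditioning of the problem. An exact formula for decomposable or non-diagonalizable models remains to be found.

## 7. Appendix

For a space $\mathcal S$ of linear maps, $\mathcal S^k$ is the span of the products of $k$ of its elements. For a subspace $V$ of a Lie algebra, put $V^{[1]}=V$ and $V^{[k+1]}=[V,V^{[k]}]$. The Jacobi identity gives $[V^{[i]},V^{[j]}]\subseteq V^{[i+j]}$.

### The period

The first lemma is an algebraic form of the cyclic decomposition of irreducible positive maps [6]. We derive it from the existence of central polynomials [7, 11]: for each $n$, there is a multilinear noncommutative polynomial whose values on complex $n\times n$ matrices are scalar and not all zero.

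**Lemma 7.1.**

1. *Let $\mathcal S\neq0$ act irreducibly on $\mathbb C^n$. There are an integer $d\ge1$ and an algebra grading $\operatorname{End}(\mathbb C^n)=\bigoplus_{j\in\mathbb Z/d}\mathcal R_j$, with $\mathcal S\subseteq\mathcal R_1$, such that $\mathcal S^k=\mathcal R_k$ for all large $k$. If $\mathcal S$ contains a map of nonzero trace, then $d=1$.*
2. *If $V$ generates a simple Lie algebra, its period exists and $V^{[k]}=W_k$ for all large $k$.*

*Proof.* By Burnside's theorem, $\sum_{k\ge1}\mathcal S^k=\operatorname{End}(\mathbb C^n)$. A multilinear central polynomial is therefore nonzero on some products of elements of $\mathcal S$, so $I\in\mathcal S^e$ for some $e\ge1$. The set of such $e$ is closed under addition. It contains all large multiples of its greatest common divisor $d$. Consequently $\mathcal R_j=\sum_{k\equiv j}\mathcal S^k$ equals $\mathcal S^k$ for all large $k\equiv j \pmod d$.

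Consider the subalgebra $\mathcal R=\bigoplus_j\mathcal R_jt^j$ of $\operatorname{End}(\mathbb C^n)[t]/(t^d-1)\cong\operatorname{End}(\mathbb C^n)^d$. It maps onto each factor, so it is semisimple. Its center is graded. If $Xt^j$ is central and nonzero, then $X$ is scalar, which forces $j\equiv0$. Hence $\mathcal R$ is simple and evaluation at $t=1$ is injective. The sum of the $\mathcal R_j$ is therefore direct.

Multiplication by $\zeta^j$ on $\mathcal R_j$, with $\zeta=e^{2i\pi/d}$, is an algebra automorphism. It is inner and preserves traces. This completes part 1.

For part 2, take $\mathcal S=\operatorname{ad}V$, acting on $\mathfrak s$. The automorphism just found preserves the Lie algebra $\operatorname{ad}\mathfrak s$ generated by $\mathcal S$. It gives an automorphism $\theta$ of $\mathfrak s$ equal to $\zeta$ on $V$, and $W_j=\sum_{k\equiv j}V^{[k]}$. For all large multiples $e$ of $d$, we have $I\in\mathcal S^e$ and hence $V^{[k]}\subseteq V^{[k+e]}$. So $V^{[k]}=W_k$ for large $k$. Finally, an automorphism acting on $V$ by a scalar $\xi$ must have $\xi^e=1$ whenever $I\in\mathcal S^e$. Thus $d$ is the period. ∎

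### Differentiating a commuting pair

Let $V\subseteq\mathfrak{gl}_N(\mathbb C)$ be any subspace whose generic element is diagonalizable. On a small ball of generic points, write $A=\sum_a\lambda_aR_a$, with holomorphic distinct eigenvalues $\lambda_a$ and spectral projectors $R_a$. The spaces $V\cap\operatorname{Com}(A)$ form a holomorphic vector bundle on this ball.

For a matrix $X$, define its diagonal and off-diagonal parts by
$$X^{\rm d}=\sum_aR_aXR_a,\qquad \bar X=X-X^{\rm d}.$$
The operator $D=\operatorname{ad}A$ is invertible on off-diagonal matrices, so $\dim[A,V]=\dim\bar V$.

Denote by a dot the derivative in a direction $H\in V$. As in perturbation theory [10], the off-diagonal matrix $K=\sum_a\dot R_aR_a$ satisfies $\dot R_a=[K,R_a]$. Differentiating $A=\sum_a\lambda_aR_a$ gives
$$H^{\rm d}=\sum_a\dot\lambda_aR_a,\qquad K=-D^{-1}\bar H.\tag{1}$$
In particular, diagonal parts of elements of $V$ are polynomials in $A$.

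Let $B$ be a holomorphic section of $V\cap\operatorname{Com}(A)$. By (1), $B=\sum_a\beta_aR_a$. For $a\ne b$, call
$$\frac{\beta_a-\beta_b}{\lambda_a-\lambda_b}$$
the *slope* of the block $R_a\,\mathfrak{gl}_N\,R_b$. Let $\mathfrak m_s$ be the sum of the blocks of slope $s$, and let $X_s$ be the component of $X$ in $\mathfrak m_s$. Note that
$$\operatorname{Com}(A)\oplus\mathfrak m_s=\operatorname{Com}(B-sA)$$
is a Lie algebra. Put $V_s=\{Y\in V:\bar Y\in\mathfrak m_s\}$.

After moving $A$ slightly, we may assume that slopes which agree at $A$ agree identically, and that the $V_s$ have locally constant dimension. We then call $(A,B)$ *admissible*.

Let $x\in\mathfrak m_u$ and $y\in\mathfrak m_v$, with $u\ne v$. Then $[x,y]$ is off-diagonal and has no component of slope $u$ or $v$. For every other slope $s$ and all integers $i,j$,
$$[D^ix,D^jy]_s=p^i(1-p)^j\,D^{i+j}[x,y]_s,\qquad p=\frac{s-v}{u-v}.\tag{2}$$
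To check this, take $x$ and $y$ in single blocks. They are eigenvectors of $(\operatorname{ad}A,\operatorname{ad}B)$ with eigenvalues $(\alpha,u\alpha)$ and $(\alpha',v\alpha')$, where $\alpha\alpha'\ne0$. Their bracket has eigenvalues $(\alpha+\alpha',u\alpha+v\alpha')\ne(0,0)$. If it is nonzero, it is thus off-diagonal, and its slope $s$ satisfies $\alpha=p(\alpha+\alpha')$ and $\alpha'=(1-p)(\alpha+\alpha')$.

The next lemma is the core of the proof. Its first step, differentiating a generic stabilizer, follows an idea of Duflo and Vergne [5].

**Lemma 7.2.** *Let $(A,B)$ be admissible. For all $i,j\ge1$, $x\in V^{[i]}$, $y\in V^{[j]}$ and all slopes $u,v,s$ with $u\ne v$,*
$$[x_u,y_v]_s\in D^{i+j-1}\bar V .$$

*Proof.* **First derivatives.** The matrix $\dot B$ lies in $V$, and its off-diagonal part is $[K,B]=(\operatorname{ad}B)D^{-1}\bar H$. So $\bar V$ is stable under the operator that multiplies each $\mathfrak m_s$ by $s$. It follows that
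$$\bar V=\bigoplus_s\bar V_s,\qquad V=\sum_sV_s .$$

**Second derivatives.** Extend $Y\in V_v$ to a holomorphic section of $V_v$. Differentiate the identity $R_aYR_b=0$ for a block of slope other than $v$. This gives $R_a(\dot Y-[K,Y])R_b=0$. Since $\dot Y\in V$, we obtain $[K,Y]_s\in\bar V_s$ for all $s\ne v$.

By (1), we may take $K=D^{-1}z$ for any $z\in\bar V_u$, where $u\neq v$. Separating the component of slope $u$ from the others yields
$$[D^{-1}z,Y^{\rm d}]\in\bar V_u,\qquad [D^{-1}z,\bar Y]_s\in\bar V_s\quad(s\ne u,v).\tag{3}$$

**Keeping track of degrees.** From now on $A$ is fixed. In the Lie algebra $\mathfrak{gl}_N[t]$, define
$$U_s=\bigoplus_{k\ge1}t^kD^{k-1}\bar V_s,\qquad U^s=\bigoplus_{u\ne s}U_u,\qquad \mathfrak h_s=tV_s^{\rm d},\qquad\mathfrak h=\sum_s\mathfrak h_s .$$
By (1), $\mathfrak h$ is abelian, and each $\mathfrak h_s$ contains $tA$. For $u\ne v$, (2) and (3) give
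$$[U_u,U_v]\subseteq U^u\cap U^v,\qquad[\mathfrak h_v,U_u]\subseteq U_u.\tag{4}$$

Let $G_s$ be the smallest Lie algebra that contains $U_s$ and is normalized by $\mathfrak h_s$. It lies in $\operatorname{Com}(B-sA)[t]$. By (4), both $U_s$ and $\mathfrak h_s$ preserve $U^s$, so
$$[G_s,U^s]\subseteq U^s.\tag{5}$$
For $v\ne s$, the space $\mathfrak h_v$ preserves $U_s$ and commutes with $\mathfrak h_s$. Hence all of $\mathfrak h$ normalizes $G_s$.

We claim that
$$[G_u,G_v]\subseteq G_v+U^v\qquad(u\ne v).\tag{6}$$
The right-hand side is stable under $G_v$ and $\mathfrak h_v$. Consider the set of $g\in G_v$ such that $[G_u,g]\subseteq G_v+U^v$. It contains $U_v$, by (5) with $s=u$. It is a Lie algebra, by the Jacobi identity. It is normalized by $\mathfrak h_v$, by the same identity and because $\mathfrak h_v$ normalizes $G_u$. So it equals $G_v$, which proves (6).

**Conclusion.** By (6), $\mathfrak h+\sum_sG_s$ is a Lie algebra. It contains $tV$, and hence $t^ix$. Thus $t^ix_u$ is the off-diagonal part of an element of $G_u$. Taking the bracket of that element with $tA$ gives $t^{i+1}Dx_u\in G_u$. Likewise $t^{j+1}Dy_v\in G_v$.

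The bracket of these two elements lies in $G_v+U^v$. It has neither a diagonal part nor a component of slope $v$, so it lies in $U^v$. Therefore $[Dx_u,Dy_v]_s\in D^{i+j+1}\bar V$, and (2) gives the result. ∎

**Lemma 7.3.** *Let $(A,B)$ be admissible. Let $\mathfrak s=\bigoplus_{k\in\mathbb Z/d}W_k$ be a graded Lie subalgebra of $\mathfrak{gl}_N$ that is simple, with $W_k\subseteq V^{[k]}$ for all large $k$. Suppose that $A$ and $B$ act on $\mathfrak s$ by brackets as two linearly independent elements of $W_1$. Then $\bar W_1\subseteq\bar V$.*

*Suppose further that a space $\mathfrak n$ is stable under $\operatorname{ad}B$, satisfies $[A,\mathfrak n]=[\mathfrak s,\mathfrak n]=\mathfrak n$, and lies in $V^{[k]}$ for all large $k$. Then $\mathfrak n\subseteq\bar V$.*

*Proof.* The grading automorphism multiplies $\operatorname{ad}A$ and $\operatorname{ad}B$, acting on $\mathfrak s$, by the same root of unity. It therefore preserves slopes, and each $W_k$ is stable under the maps $X\mapsto X_s$.

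Fix a slope $s$, and put
$$\mathfrak l=\mathfrak s\cap\operatorname{Com}(B-sA),\qquad Z=[B-sA,\mathfrak s]=\bigoplus_{u\ne s}\mathfrak s\cap\mathfrak m_u .$$
Then $\mathfrak s=\mathfrak l\oplus Z$ and $[\mathfrak l,Z]\subseteq Z$, so $Z+[Z,Z]$ is an ideal. It is nonzero by the independence assumption. Hence $\mathfrak s=Z+[Z,Z]$.

A bracket of two elements with the same slope $u\ne s$ has no component of slope $s$. Every element of $W_k\cap\mathfrak m_s$ is thus a sum of terms $[x_u,y_v]_s$, with $u\ne v$, $x\in W_i$, $y\in W_j$ and $i+j\equiv k$. For large $k$, we may choose $i$ and $j$ large with $i+j=k$. Lemma 7.2 then gives $\bar W_k\subseteq D^{k-1}\bar V$. Since $D^{k-1}\bar W_1\subseteq\bar W_k$ and $D$ is injective on off-diagonal matrices, $\bar W_1\subseteq\bar V$.

As $Z$ generates $\mathfrak s$, we also have $\mathfrak n=[Z,\mathfrak n]$. Every element of $\mathfrak n\cap\mathfrak m_s$ is then a sum of terms $[x_u,y_v]_s$, with $u\ne v$, $x\in W_i$ and $y\in\mathfrak n\subseteq V^{[k-i]}$. So $\mathfrak n\subseteq D^{k-1}\bar V$ for large $k$. The equality $D\mathfrak n=\mathfrak n$ finishes the proof. ∎

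### Proofs of the main results

*Proof of Theorem 3.1.* Embed $\mathfrak s$ in a matrix algebra by its adjoint representation. For generic $A\in V$, the operator $D$ maps $\bar W_k$ injectively into $\bar W_{k+1}$ for each $k\in\mathbb Z/d$. These $d$ spaces therefore have the same dimension. Their direct sum is $[A,\mathfrak s]$, so
$$\dim\bar W_1=o/d.\tag{7}$$
Since $\bar V\subseteq\bar W_1$, the number $c=\dim(V\cap\operatorname{Com}(A))=\dim V-\dim\bar V$ is at least $\max\{1,\dim V-o/d\}$.

If $c>1$, there is an admissible pair $(A,B)$ with $B$ independent of $A$. Lemmas 7.1 and 7.3 give $\bar V=\bar W_1$. Both assertions follow. ∎

*Proof of Theorem 3.2.* Put $V=V_{\mathcal M}$ and $n=N-1$. The multiples of the matrices $P-I$ are Zariski dense in $V$, and the conditions used below are invariant under scaling. We may thus work at a generic $A\in V$, where
$$\delta=\dim\mathcal M-\dim\bar V .$$
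Such an $A$ is diagonalizable, has nonzero trace, and has $0$ as a simple eigenvalue. Let $\Pi=\mathbf 1\pi^\top$ be the corresponding spectral projector, and put $J=I-\Pi$.

Every $L$ with $L\mathbf 1=0$ splits as $JL+\Pi L$. The first term is identified with the map induced on $\mathbb C^N/\mathbb C\mathbf 1$, which embeds $\mathfrak s$ in $\mathfrak{gl}_N$. The second term belongs to the abelian ideal
$$\mathfrak n=\{\mathbf 1w^\top:w^\top\mathbf 1=0\}.$$
We have $[L,\mathbf 1w^\top]=-\mathbf 1w^\top L$. Thus $V$ and $\mathfrak s$ act irreducibly on $\mathfrak n$, and $\operatorname{ad}A$ acts on it invertibly and with nonzero trace.

Moreover $V\subseteq W_1\oplus\mathbb CJ\oplus\mathfrak n$, and the component in $\mathfrak n$ vanishes on all of $V$ exactly when $\chi=0$. By (7), $\dim\bar V\le h$. Hence $\delta\ge\max\{\varepsilon,\dim\mathcal M-h\}$.

If $V\cap\operatorname{Com}(A)\subseteq\operatorname{span}(A,J)$ for generic $A$, then $\delta=\varepsilon$ and we are done. Otherwise, take an admissible pair with $B\notin\operatorname{span}(A,J)$. Since $\Pi B=B\Pi=0$, the elements $A^\circ$ and $B^\circ$ of $W_1$ are independent. It remains to prove that $\dim\bar V=h$.

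If $\chi=0$, then $V^{[k]}=W_k$ for large $k$, and Lemma 7.3 gives the result.

Let $\chi=1$. For large $k$, the space $V^{[k]}\subseteq W_k\oplus\mathfrak n$ projects onto $W_k$. We claim that some $V^{[k]}$ meets $\mathfrak n$ nontrivially. Suppose not.

For large $k\equiv1\pmod d$, choose $X\in V^{[k]}$ with $X-A^\circ\in\mathfrak n$. Then $[A,X]\in V^{[k+1]}\cap\mathfrak n=0$, so $X=A^\circ$. Write $A=A^\circ+\ell J$, where $\ell=\operatorname{tr}A/n\ne0$. The Lie algebra $\mathfrak g$ generated by $V$ thus contains $J$. It then contains $[J,Y]=-\Pi Y$ for all $Y\in V$. Since $\chi=1$ and the action on $\mathfrak n$ is irreducible, $\mathfrak n\subseteq\mathfrak g$.

Now $A^\circ$ lies in both $V^{[k]}$ and $V^{[2k-1]}$. For any $j$ and any $Y\in V^{[j]}$, we obtain
$$-\ell\,[A^\circ,\Pi Y]=[A^\circ,[A,Y]]-[A^\circ,[A^\circ,Y]]\in V^{[j+2k]}\cap\mathfrak n=0 .$$
Such $Y$ span $\mathfrak g\supseteq\mathfrak n$, so $A^\circ$ acts trivially on $\mathfrak n$. This forces $A^\circ=0$, a contradiction. The claim is proved.

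By Lemma 7.1(1), products of $k$ elements of $\operatorname{ad}V$ span $\operatorname{End}(\mathfrak n)$ for all large $k$. With the claim, this gives $V^{[k]}=W_k\oplus\mathfrak n$ for all large $k$. Both parts of Lemma 7.3 apply, and $\bar V=\bar W_1\oplus\mathfrak n$ has dimension $h$. ∎

*Proof of Proposition 3.3.* An irreducible Lie subalgebra of $\mathfrak{gl}_n(\mathbb C)$ containing a matrix of rank one is $\mathfrak{sl}_n$ or $\mathfrak{sp}_n$, possibly with the scalars added [8]. Apply this to $\mathfrak s+\mathbb CI$, with $n=N-1$. Since $\operatorname{tr}X^3$ vanishes on $\mathfrak{sp}_n$, we get $\mathfrak s=\mathfrak{sl}_n$. The generic spectrum is simple, so B1 holds and $o=n(n-1)$.

Every automorphism of $\mathfrak{sl}_n$ has the form $X\mapsto gXg^{-1}$ or $X\mapsto-gX^\top g^{-1}$. Both forms preserve $\operatorname{tr}X^2$, so $d\le2$. The first also preserves $\operatorname{tr}X^3$, and so cannot act by $-1$ on $V^\circ_{\mathcal M}$. Hence $d=2$ exactly when the model is self-adjoint, which gives the table.

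Finally, for the traceless part of a projector of rank one, the two traces are $(n-1)/n$ and $(n-1)(n-2)/n^2$. Both are nonzero when $N\ge4$. ∎

*Proof of Proposition 4.1.* In part 1, $P'$ commutes with $Q$ and hence with $P$.

In part 2, we may assume that $P$ is interior to the stochastic matrices of $\mathcal M$, so that $P'$ is stochastic. By (1), $P'$ is a polynomial in $P$. Being close to $P$, it has the same eigenspaces. Let $\lambda_a$ and $\lambda'_a$ be the corresponding eigenvalues of $P$ and $P'$, and let $r$ be the Lagrange polynomial defined by
$$r(\lambda_a')=G_\mu(\lambda_a)-G_\mu(\lambda_a').$$
It has degree less than $N$ and small real coefficients, and $r(1)=0$. Adding its coefficients to $\mu$ gives a distribution $\mu'$ with $G_{\mu'}(P')=Q$. ∎

*Proof of Corollary 4.2.* We have $\dim\mathcal M_0=N(N-1)-k$, so Theorem 3.2 gives $\delta=\max\{0,N-1-k\}$. For almost every $P$, the matrix $Q$ has distinct eigenvalues. Then $\dim E=(N-1)^2$, which is the generic and hence the maximal value. If $k\ge N-1$, then $\delta=0$ and $\dim E_0=\dim\mathcal M_0$. This proves part 1.

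For part 2, consider the families of spectral projectors of the real matrices near $Q$ with unit row sums. They form a manifold of dimension $(N-1)^2$. The map sending $P'\in\mathcal M_0$ to its spectral projectors has rank $\dim\mathcal M_0-\delta=(N-1)^2$ at $P$, so it is a submersion there. Every stochastic $Q'$ near $Q$ therefore shares its projectors with some $P'\in\mathcal M_0$ near $P$. The interpolation in the previous proof, applied to the eigenvalues of $Q'$, provides $\mu'$. ∎
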